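# Gaussian Deconvolution from Arbitrary Samples: A Local Cut-off Frequency and a Sharp Sampling Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of signed spikes by total-variation minimization from finitely many samples of their convolution with a Gaussian. We ask what resolution a given, arbitrary set of samples provides at a given location. Inject fluid of area $2\pi$ at each sample, in the time-frequency plane, and let it spread by Hele-Shaw flow. We prove that the height $h$ of the resulting droplet acts as a local cut-off frequency. Recovery is exact at separation $\Lambda/h$ and can fail below it, where $\Lambda$ is the critical separation for ideal low-pass data. The two bounds are uniform over all sampling patterns and match when $h$ is large. As a consequence, the number of samples needed within distance $\gamma$ of each spike to guarantee recovery at separation $\Delta$ is asymptotically $\gamma^2+\Lambda^2/(2\Delta^2)$, in units of the kernel width.

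## 1 Introduction

In spike deconvolution one estimates a signal
$$\mu=\sum_{t_j\in T}a_j\delta_{t_j},\qquad a_j\in\mathbb R\setminus\{0\},$$
with finite support $T\subset\mathbb R$, from the values
$$y(s)=(K*\mu)(s),\qquad s\in S,$$
where $S\subset\mathbb R$ is a finite set of sample locations. We take the Gaussian kernel $K(t)=e^{-t^2/2}$, a common model for optical blur and for diffusion. All lengths are thus in units of the kernel width. A standard estimator is the solution of
$$\underset{\tilde\mu}{\text{minimize}}\ \ \|\tilde\mu\|_{\rm TV}\qquad\text{subject to}\qquad (K*\tilde\mu)(s)=y(s),\quad s\in S, \tag{1.1}$$
where $\tilde\mu$ ranges over the finite signed measures on $\mathbb R$.

Bernstein and Fernandez-Granda [2] proved a sampling theorem for (1.1). Recovery is exact if the spikes are a few kernel widths apart and each has two suitably placed samples nearby. Their construction uses only those two samples per spike, and they list the effect of further samples as an open direction.

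For low-pass Fourier data, the resolution of total-variation minimization is set by the cut-off frequency. A Gaussian has no cut-off, so any limit on noiseless resolution must come from $S$. This suggests the following question: *does a nonuniform sampling pattern have a cut-off frequency of its own, and how is it determined by the sample locations?*

We show that it does, and that it is given by a planar free-boundary problem. The cut-off varies with position and is not a function of the local sampling density. The samples that matter for resolving a distance $\Delta$ can lie at distances of order $1/\Delta$ from the spikes.

Section 2 states the results and discusses earlier work. Section 3 proves the sampling theorem and Section 4 its converse. Section 5 derives the number of samples needed near each spike. Section 6 lists open questions.

## 2 Main Results

### 2.1 Conditions on the Support and on the Samples

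#### 2.1.1 Separation

Resolution will vary with position, so we measure separation spike by spike.

**Definition 2.1 (Local separation).** Set $\Delta_j=\min_{k\ne j}|t_k-t_j|$ and $\Delta(T)=\min_j\Delta_j$. Both are infinite if $T$ is a single point.

Let $\mathcal B_\omega$ be the space of bounded real functions with Fourier transform supported in $[-\omega,\omega]$. Its elements satisfy Bernstein's inequality $\|p'\|_\infty\le\omega\|p\|_\infty$. Every bounded sequence in $\mathcal B_\omega$ has a subsequence converging locally uniformly to an element of $\mathcal B_\omega$.

**Definition 2.2 (Low-pass constant).** $\Lambda$ is the infimum of the numbers $\Delta$ with the following property. For every finite $T$ with $\Delta(T)\ge\Delta$ and every $\rho\in\{-1,1\}^{T}$, some $p\in\mathcal B_1$ satisfies $\|p\|_\infty\le1$ and $p(t_j)=\rho_j$ for all $j$.

This is the critical separation for super-resolution of real signals with angular cut-off frequency one. It satisfies
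$$2\pi\le\Lambda\le 1.26\cdot2\pi .$$
The upper bound follows by rescaling [7, Proposition 2.3], which gives such interpolants of degree $f_c\ge10^3$ on the unit-length circle at separation $1.26/f_c$. For the lower bound, suppose that some $\Delta<2\pi$ had the property. Compactness would give $p\in\mathcal B_1$ with $|p|\le 1$, $p(0)=-1$ and $p=1$ on $\Delta\mathbb Z\setminus\{0\}$. Then $1-p$ would have zeros of density $2/\Delta>1/\pi$, contradicting Jensen's formula. Our results do not require the value of $\Lambda$.

#### 2.1.2 The Droplet of a Sampling Pattern

We write points of the time-frequency plane as $z=x+i\xi$. Area measure is $dA$, the Laplacian is $\nabla^2$, and $D(a,r)$ is an open disc.

Let $\lambda$ be a finite sum of positive point masses on the real axis. Let $U^\lambda$ be the smallest nonnegative lower semicontinuous function on $\mathbb C$ with $\nabla^2U^\lambda\le1-\lambda$ in the sense of distributions. The *droplet* of $\lambda$ is $\Omega^\lambda=\{U^\lambda>0\}$. It is the region filled by Hele-Shaw injection of $\lambda$, and is also known as its partial balayage or quadrature domain. We use three known facts.

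- **(P1)** [9] $\Omega^\lambda$ is a bounded open set of area $\lambda(\mathbb C)$ containing the atoms of $\lambda$. The function $U^\lambda:\mathbb C\to[0,\infty]$ is continuous and $\nabla^2U^\lambda=1_{\Omega^\lambda}-\lambda$. Both $U^\lambda$ and $\Omega^\lambda$ increase with $\lambda$. A single mass $\pi r^2$ at $a$ has droplet $D(a,r)$.
- **(P2)** [10] $\Omega^\lambda$ is a union of open discs centered on the real axis.
- **(P3)** [14, Eq. (11)] The droplet of two masses $\pi r^2$ at $\pm\gamma$ is $D(-\gamma,r)\cup D(\gamma,r)$ if $r\le\gamma$. If $r>\gamma$, it is the Neumann oval $|z|^2<2r^2+2\gamma^2\cos(2\arg z)$.

**Definition 2.3 (Local cut-off frequency).** For $\theta>0$, let $U_\theta$ and $\Omega_\theta$ correspond to $\lambda=2\pi\theta\sum_{s\in S}\delta_s$. By (P2) there is a function $h_\theta\ge0$ such that
$$\Omega_\theta=\{x+i\xi:\ |\xi|<h_\theta(x)\}.$$
We call $h_1(x)$ the *local cut-off frequency* of $S$ at $x$.

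The parameter $\theta$ provides an arbitrarily small margin. As an informal check of the normalization, a very long, fine grid of step $\tau$ spreads into a strip of half-height about $\pi/\tau$, which is the Nyquist frequency.

### 2.2 Sampling Theorem and Converse

Let $\|f\|_{C^2}=\max_{k\le2}\|f^{(k)}\|_\infty$. For a finite signed measure $\nu$, define the norm
$$\|\nu\|_*=\sup\Big\{\int f\,d\nu:\ f \text{ real},\ \|f\|_{C^2}\le1\Big\}.$$

**Theorem 2.4 (Proof in Section 3).** *For every $\theta\in(0,1)$ there are constants $\omega_0$ and $C$, depending only on $\theta$, with the following property. Let $S$ and $T$ be finite sets such that*
$$h_\theta(t_j)\ \ge\ \max\{\omega_0,\ \Lambda/\Delta_j\}\qquad\text{for all }t_j\in T. \tag{2.1}$$
*Then every signal supported on $T$ is the unique solution of (1.1) for its own data. More generally, if the data come from any finite signed measure $\mu$, then every solution $\hat\mu$ satisfies*
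$$\|\hat\mu-\mu\|_*\le C\,|\mu|(T^c).$$

The constants do not depend on the number of spikes or samples. The samples may be arbitrarily close to one another. The next theorem shows that condition (2.1) is sharp for each individual pattern and at each location.

**Theorem 2.5 (Proof in Section 4).** *For every $\theta>1$ there are a constant $\omega_1$, a finite set $T_0$ with $\Delta(T_0)\ge\Lambda$, and a sign pattern $\rho$ on $T_0$, all depending only on $\theta$, such that the following holds for every finite $S$ and every $x_0\in\mathbb R$.*

1. *If $\omega\ge\max\{\omega_1,h_\theta(x_0)\}$, then no signal with support $x_0+T_0/\omega$ and signs $\rho$ solves (1.1) for its own data.*
2. *If $h_\theta=0$ on $[x_0-\omega_1,x_0+\omega_1]$, then no signal with a spike at $x_0$ solves (1.1) for its own data.*

So the real section of the droplet is the field of view of (1.1), and $\Lambda/h_1$ is the resolution within it. Both theorems concern large cut-offs. We have not computed $\omega_0$ or $\omega_1$, and the results do not replace the explicit two-sample guarantees of [2].

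### 2.3 Number and Proximity of the Samples

The guarantee in [2] is a region in the plane of sample proximity and minimum separation. We can determine the asymptotic shape of that region when two samples per spike are replaced by $m$. Say that $(S,T)$ has *type* $(m,\gamma,\Delta)$ if $\Delta(T)\ge\Delta$ and every spike has at least $m$ samples within distance $\gamma$. Different spikes may share samples.

**Corollary 2.6 (Proof in Section 5).** *For every $\epsilon\in(0,1)$ there is an $m_0$ such that the following holds for all $m\ge m_0$, $\gamma\ge1$ and $\Delta>0$. Set*
$$N(\gamma,\Delta)=\gamma^2+\frac{\Lambda^2}{2\Delta^2}.$$

1. *If $m\ge(1+\epsilon)N(\gamma,\Delta)$, then recovery is exact whenever $(S,T)$ has type $(m,\gamma,\Delta)$.*
2. *If $m\le(1-\epsilon)N(\gamma,\Delta)$, then there are a pair $(S,T)$ of that type and a signal on $T$ that does not solve (1.1).*

**Example (Samples in a window).** Let $S$ consist of any $n$ points in a fixed interval $[-R,R]$. By a theorem of Sakai [16], if $\sqrt{2\theta n}\ge2R$ then
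$$D(0,\sqrt{2\theta n}-R)\subset\Omega_\theta\subset D(0,\sqrt{2\theta n}+R).$$
Let $n\to\infty$. The critical separation near a point $x$ with $|x|\le(1-\epsilon)\sqrt{2n}$ is then
$$(1+o(1))\,\frac{\Lambda}{\sqrt{2n-x^2}},$$
and a spike with $|x|\ge(1+\epsilon)\sqrt{2n}$ is never recovered. In particular, (1.1) recovers spikes that are far from every sample. No pattern of $n$ samples asymptotically beats the resolution $\Lambda/\sqrt{2n}$ at any location, because (P1) and (P2) give $h_\theta\le\sqrt{2\theta n}$.

### 2.4 Related Work

The closest results are the sampling theorem of [2] and its two-dimensional version for grids [15]. Both give sufficient conditions that require a separation of a few kernel widths and samples close to every spike. For positive spikes no separation is needed if one uses a weighted norm or a positivity constraint [17, 5]. Those arguments rely on Chebyshev systems and do not cover mixed signs. The low-pass theory behind Definition 2.2 was developed in [3, 7].

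Erdélyi [6] proved that $\|Q'\|_\infty\le C\sqrt n\,\|Q\|_\infty$ for every combination $Q$ of $n$ shifted Gaussians. By duality, $n$ samples cannot resolve opposite signs below a distance of order $n^{-1/2}$. Theorem 2.5 localizes this obstruction and identifies the sharp threshold. Counting zeros of entire functions is also an established method for Gaussian sampling problems in shift-invariant spaces [8].

It is known that prescribed zeros force weighted holomorphic functions to be small on a region described by Hele-Shaw flow. This principle appears in the study of Bergman kernels and random normal matrices [11, 1, 12], and we take it from there. Lemmas 3.5 and 4.1 are versions of it that are uniform in the configuration of zeros and adapted to the duality between measures and bounded functions. We are not aware of an earlier connection between these droplets and sparse recovery, or of earlier matching conditions for (1.1) on arbitrary sampling patterns.

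## 3 Proof of Exact Recovery (Theorem 2.4)

In this section, positive constants $c$ and $C$ depend only on $\theta$ unless stated otherwise. We call $\nu$ a *null measure* if $K*\nu$ vanishes on $S$.

### 3.1 Null-Space Property

**Proposition 3.1.** *If $\omega_0$ is large enough and (2.1) holds, every null measure satisfies*
$$|\nu|(T^c)-|\nu|(T)\ge c\,\|\nu\|_* .$$

This implies Theorem 2.4. Let $\hat\mu$ be feasible with $\|\hat\mu\|_{\rm TV}\le\|\mu\|_{\rm TV}$. Then $\nu=\hat\mu-\mu$ is null, and the triangle inequality gives $|\nu|(T^c)-|\nu|(T)\le2|\mu|(T^c)$. Hence $c\|\nu\|_*\le2|\mu|(T^c)$, and $\nu=0$ if $\mu$ is supported on $T$.

We prove the proposition by patching together low-pass certificates whose bandwidth follows the height of the droplet. Two lemmas are needed. The first shows that, at any separation above $\Lambda$, a certificate can absorb a smooth perturbation.

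**Lemma 3.2 (Proof in Section 3.2).** *For every $\Delta>\Lambda$ there is an $\epsilon\in(0,1]$ with the following property. If $T$ is finite, $\Delta(T)\ge\Delta$, $\rho\in\{-1,1\}^T$, and $f$ is real with $\|f\|_{C^2}\le\epsilon$, then some $p\in\mathcal B_1$ satisfies*
$$(p-f)(t_j)=\rho_j\quad(t_j\in T),\qquad \|p-f\|_\infty\le1 .$$

The second shows that null measures are locally almost high-pass. Fix a smooth $\Psi\ge0$, compactly supported in $(-1,1)$, whose integer translates $\Psi_l=\Psi(\cdot-l)$ sum to one. Set
$$M(x)=\sum_{k\in\mathbb Z}\frac{\|\Psi_k\nu\|_*}{1+(x-k)^2},\qquad \eta=\frac{\theta^{-1/4}-1}{4}.$$
If $\|f_k\|_{C^2}\le1$ for all $k$, then $\|\sum_k\Psi_kf_k\|_{C^2}\le C$. It follows that $\sum_k\|\Psi_k\nu\|_*\le C\|\nu\|_*$, and therefore
$$\sum_{l\in\mathbb Z}M(l)\le C\|\nu\|_* . \tag{3.1}$$

**Lemma 3.3 (Proof in Section 3.4).** *Let $\nu$ be null, let $l\in\mathbb Z$ and $|t-l|<1$, and suppose that $\omega=h_\theta(t)\ge C$. Then every $p\in\mathcal B_{(1+\eta)\omega}$ satisfies*
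$$\Big|\int\Psi_l\,p\,d\nu\Big|\le\frac C\omega\,\|p\|_\infty\,M(l).$$

*Proof of Proposition 3.1.* Let $\rho_j$ be the sign of $\nu(\{t_j\})$, chosen arbitrarily if that number is zero. Take $\epsilon$ from Lemma 3.2 with $\Delta=(1+\eta)\Lambda$, and let $\|f\|_{C^2}\le\epsilon$. We may assume $\omega_0\ge1$.

Put $T_l=T\cap(l-1,l+1)$. If $T_l$ is empty, set $p_l=0$. Otherwise let $\omega_l=\max_{T_l}h_\theta$. By (2.1), $\omega_l\ge\omega_0$ and $\Delta(T_l)\ge\Lambda/\omega_l$. Apply Lemma 3.2 after dilating the line by the factor $(1+\eta)\omega_l$, which does not increase the $C^2$ norm of $f$. This gives $p_l\in\mathcal B_{(1+\eta)\omega_l}$ with $p_l-f=\rho$ on $T_l$ and $\|p_l-f\|_\infty\le1$. In particular $\|p_l\|_\infty\le2$.

The function $A=\sum_l\Psi_l(p_l-f)$ equals $\rho$ on $T$ and satisfies $|A|\le1$. By Lemma 3.3 and (3.1),
$$|\nu|(T)-|\nu|(T^c)\le\int A\,d\nu\le\frac{C}{\omega_0}\|\nu\|_*-\int f\,d\nu .$$
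Optimizing over $f$ gives $|\nu|(T^c)-|\nu|(T)\ge(\epsilon-C/\omega_0)\|\nu\|_*$. It remains to choose $\omega_0\ge2C/\epsilon$. ∎

### 3.2 Proof of Lemma 3.2: Perturbing a Low-Pass Certificate

Here constants depend only on $\Delta$. Choose $\alpha<1$ with $\alpha\Delta>\Lambda$. By Definition 2.2, scaling and convexity, any data in $[-1,1]$ on a finite $\Delta$-separated set can be interpolated from the unit ball of $\mathcal B_\alpha$. Fix an even Schwartz function $\psi\ge0$ in $\mathcal B_{1-\alpha}$ with $\psi(0)=1$ and $\psi>0$ on $[-\frac12,\frac12]$. Write $\varrho(t)=\min\{1,\operatorname{dist}(t,T)^2\}$.

*A certificate with quadratic margin.* Let $u$ in the unit ball of $\mathcal B_\alpha$ interpolate $\rho$. For each $k\in\mathbb Z$, choose $u_k$ in the same ball with $u_k(k)=0$ and with $u_k(t_j)=\rho_j$ whenever $|t_j-k|\ge\Delta$. Define
$$w_k(t)=\psi(t-k)\prod_{|t_j-k|<\Delta}(t-t_j)^2 .$$
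The product has at most two factors, so $\sum_kw_k\le C$. If there are two, one of them is at least $\Delta^2/4$. Hence $w_k(t)\ge c\varrho(t)$ for $|t-k|\le\frac12$.

Fix $\delta>0$, depending only on $\Delta$, such that $\delta\sum_kw_k\le1$. Set
$$P=u+\delta\sum_kw_k\,(u_k-u)\in\mathcal B_1 .$$
Every term of the sum vanishes on $T$, so $P(t_j)=\rho_j$. At each point $t$, the value $P(t)$ is a convex combination of $u(t)$ and the $u_k(t)$. If $|t-k|\le\frac12$, Bernstein's inequality gives $|u_k(t)|\le\frac12$. Therefore
$$|P(t)|\le1-\tfrac12\delta\, w_k(t)\le1-c\varrho(t). \tag{3.2}$$

*Bumps and waves.* We correct values and slopes on $T$, in the manner of [4, 2]. Let $v_j^\pm$ in the unit ball of $\mathcal B_\alpha$ equal $\pm1$ at $t_j$ and $1$ on the rest of $T$. Their derivatives vanish on $T$, since these points are extrema. Define
$$B_j(t)=\tfrac12\psi(t-t_j)\big(v_j^+(t)-v_j^-(t)\big),\qquad W_j(t)=(t-t_j)B_j(t).$$
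Then $B_j(t_k)=W_j'(t_k)=\delta_{jk}$ and $B_j'(t_k)=W_j(t_k)=0$. The function
$$R=\sum_j\big(f(t_j)B_j+f'(t_j)W_j\big)\in\mathcal B_1$$
agrees with $f$ to first order on $T$. The decay of $\psi$ and the separation of $T$ give $\|R\|_\infty\le C\epsilon$. By Bernstein's inequality and Taylor's formula, $|R-f|\le C\epsilon\varrho$. In view of (3.2), $p=P+R$ has the required properties when $\epsilon$ is small. ∎

### 3.3 Null Measures Are Small on the Droplet

We first record how the droplet grows with $\theta$.

**Lemma 3.4 (Proof in Appendix A).** *Let $0<\theta<\theta'$ and $\beta=\sqrt{\theta'/\theta}$.*

1. *$\Omega_{\theta'}$ contains every point at distance less than $(\beta-1)h_\theta(x)$ from the segment $x+i[-h_\theta(x),h_\theta(x)]$.*
2. *If $z\notin\Omega_{\theta'}$, then $\operatorname{dist}(z,\Omega_\theta)\ge(1-1/\beta)\,|\operatorname{Im}z|$.*

Define the Gabor transform of a finite measure or a bounded function by
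$$G\nu(z)=\int g_z\,d\nu,\qquad g_z(t)=K(t-x)\,e^{i\xi(t-x)},\qquad z=x+i\xi .$$
The function $K*\nu$ is entire, and
$$G\nu(z)=e^{-\xi^2/2}(K*\nu)(z). \tag{3.3}$$
Thus the Gabor transform of a null measure vanishes at the samples. The next lemma spreads this vanishing over the droplet.

**Lemma 3.5.** *Let $\vartheta\in(0,1)$, let $\nu$ be null, and let $z\in\Omega_\vartheta$. Set $d=\operatorname{dist}(z,\Omega_\vartheta^c)$ and $\kappa=1/\vartheta-1$. Then*
$$|G\nu(z)|\le(4d)^4e^{-\kappa d^2/4}\sup_{|w-z|\ge d}\frac{|G\nu(w)|}{|w-z|^4}.$$

*Proof.* We may assume $G\nu(z)\ne0$. Call the supremum $L$. By (P2), the component $O$ of $\Omega_\vartheta$ that contains $z$ is simply connected. Let $\phi$ map $O$ conformally onto the unit disc with $\phi(z)=0$. Koebe's quarter theorem gives $|\phi'(z)|\ge1/(4d)$. On $O$, consider
$$V(w)=\log|G\nu(w)|+\frac{U_\vartheta(w)}{\vartheta}+4\log\Big|\frac{\phi(w)}{w-z}\Big| .$$
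The last term is harmonic. By (3.3) and (P1), in $O$ we have
$$\nabla^2\log|G\nu|\ge2\pi\sum_{s\in S}\delta_s-1,\qquad \frac{\nabla^2U_\vartheta}{\vartheta}=\frac1\vartheta-2\pi\sum_{s\in S}\delta_s .$$
The poles of $U_\vartheta$ are cancelled by the zeros of $G\nu$. So $V$ extends to a subharmonic function on $O$ with $\nabla^2V\ge\kappa$.

On $\partial O$ we have $U_\vartheta=0$ and $|w-z|\ge d$. Since $|\phi|\le1$, the maximum principle gives $V\le\log L$ in $O$. The function $V(w)-\kappa|w-z|^2/4$ is subharmonic on $D(z,d)$, so $V(z)\le\log L-\kappa d^2/4$. Finally, $U_\vartheta\ge0$ gives $V(z)\ge\log|G\nu(z)|-4\log(4d)$. ∎

### 3.4 Proof of Lemma 3.3: Testing Against Low-Pass Functions

Assume $\|p\|_\infty\le1$, and write $f=\Psi_lp$ and $\omega'=(1+\eta)\omega$. Parseval's identity in $\xi$, followed by integration in $x$, gives
$$2\pi^{3/2}\int f\,d\nu=\int_{\mathbb C}\overline{Gf}\;G\nu\,dA . \tag{3.4}$$

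*Bound on $G\nu$.* On $[k-2,k+2]$, the function $g_z$ and its first two derivatives are bounded by $C(1+\xi^2)e^{-(x-k)^2/4}$. Test $\Psi_k\nu$ against $g_z$ times a smooth cut-off to this interval, and sum over $k$. This gives $|G\nu(z)|\le C(1+\xi^2)M(x)$. Since $M(x)\le2(1+(x-l)^2)M(l)$,
$$|G\nu(z)|\le C(1+\xi^2)\big(1+(x-l)^2\big)M(l). \tag{3.5}$$

*Bound on $Gf$.* We claim that
$$|Gf(z)|\le Ce^{-(x-l)^2/4}\big(1+(|\xi|-\omega')_+\big)^{-4}. \tag{3.6}$$
The function $\Psi_lK(\cdot-x)$ and its first four derivatives have $L^1$ norm at most $Ce^{-(x-l)^2/4}$. This proves (3.6) when $r:=|\xi|-\omega'\le1$.

If $r>1$, the spectrum of $p(t)e^{i\xi t}$ avoids $(-r,r)$. That function is then the fourth derivative of a function bounded by $Cr^{-4}$. To see this, convolve it with a dilate of a fixed integrable kernel whose Fourier transform equals $\zeta^{-4}$ for $|\zeta|\ge\frac12$. Four integrations by parts give (3.6).

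*Splitting the integral.* Consider the rectangle
$$\mathcal R=\{\,|x-l|\le\eta\omega/2,\ \ |\xi|\le(1+2\eta)\omega\,\}.$$
Where $|\xi|>(1+2\eta)\omega$ we have $|\xi|-\omega'\ge c|\xi|$. By (3.5) and (3.6), this region contributes at most $C\omega^{-1}M(l)$ to (3.4). The rest of $\mathcal R^c$ contributes at most $C\omega^3e^{-c\omega^2}M(l)$.

For large $\omega$, every point of $\mathcal R$ is within $3\eta\omega$ of the segment $t+i[-\omega,\omega]$. Apply Lemma 3.4(1) with $\theta'=\vartheta:=\sqrt\theta$, so that $\beta=1+4\eta$. It shows that every $z\in\mathcal R$ satisfies
$$d:=\operatorname{dist}(z,\Omega_\vartheta^c)\ge\eta\omega\ge1 .$$
If $|w-z|\ge d$, then $1+|w-l|\le C|w-z|$, because $|z-l|\le C\omega\le Cd$. Hence (3.5) gives $|G\nu(w)|\le C|w-z|^4M(l)$. By Lemma 3.5,
$$|G\nu(z)|\le Cd^4e^{-\kappa d^2/4}M(l)\le Ce^{-c\omega^2}M(l).$$
So $\mathcal R$ contributes at most $C\omega^2e^{-c\omega^2}M(l)$. Adding the three contributions completes the proof. ∎

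## 4 Proof of the Converse (Theorem 2.5)

### 4.1 Dual Certificate

Let $\mathcal V_S$ be the real span of the functions $K(\cdot-s)$, $s\in S$. The data determine the functional $Q\mapsto\int Q\,d\mu$ on $\mathcal V_S\subset C_0(\mathbb R)$. By the Hahn–Banach and Riesz theorems, its norm is the optimal value of (1.1). The norm is attained, since $\mathcal V_S$ is finite dimensional. So if $\mu$ solves (1.1), there is a $Q\in\mathcal V_S$ with
$$\|Q\|_\infty\le1,\qquad Q(t_j)=\operatorname{sign}(a_j)\quad(t_j\in T). \tag{4.1}$$
Any such $Q$ is concentrated on the droplet, however large its coefficients are.

**Lemma 4.1 (Proof in Section 4.2).** *There is an absolute constant $C$ such that, for every $Q\in\mathcal V_S$ and every $z\in\mathbb C$,*
$$|GQ(z)|\le C\exp\big(-\operatorname{dist}(z,\Omega_1)^2/32\big)\,\|Q\|_\infty .$$

*Proof of Theorem 2.5.* Put $b=1-\theta^{-1/2}$ and $\alpha=1-b/2$. By Lemma 3.4(2),
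$$\operatorname{dist}(x_0+i\xi,\Omega_1)\ge b|\xi|\qquad\text{whenever }|\xi|\ge h_\theta(x_0). \tag{4.2}$$
Let $Q$ satisfy (4.1). Fourier inversion gives
$$Q(x_0+u)K(u)=\frac1{2\pi}\int GQ(x_0+i\xi)\,e^{-i\xi u}\,d\xi . \tag{4.3}$$

*Part 1.* Since $\alpha\Lambda<\Lambda$, Definition 2.2 and scaling provide a finite $T_0$ with $\Delta(T_0)\ge\Lambda$, and signs $\rho$, that cannot be interpolated from the unit ball of $\mathcal B_\alpha$. By compactness, there is a $\delta>0$ such that no $p\in\mathcal B_\alpha$ satisfies both
$$\|p\|_\infty\le1+\delta\qquad\text{and}\qquad\max_{T_0}|p-\rho|\le\delta. \tag{4.4}$$

Let $\omega\ge h_\theta(x_0)$. By (4.2) and the triangle inequality, $\operatorname{dist}(x_0+i\xi,\Omega_1)\ge b|\xi|/2$ for all $|\xi|\ge\alpha\omega$. Define
$$p(u)=\frac1{2\pi}\int_{-\alpha\omega}^{\alpha\omega}GQ(x_0+i\xi)\,e^{-i\xi u/\omega}\,d\xi\ \in\ \mathcal B_\alpha .$$
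By (4.3) and Lemma 4.1,
$$\sup_u\big|p(u)-Q(x_0+u/\omega)K(u/\omega)\big|\le C\int_{\alpha\omega}^\infty e^{-b^2\xi^2/128}\,d\xi .$$
As $\omega\to\infty$, the right-hand side tends to zero and $K(u/\omega)\to1$ on $T_0$. Neither rate depends on $S$ or $x_0$. If $Q$ interpolated $\rho$ on $x_0+T_0/\omega$ with $\omega$ large, then $p$ would satisfy (4.4), which is impossible.

*Part 2.* Here $\Omega_1\subset\Omega_\theta$ avoids the strip $|x-x_0|\le\omega_1$. Together with (4.2), this gives $\operatorname{dist}(x_0+i\xi,\Omega_1)\ge\max\{\omega_1,b|\xi|\}$ for all $\xi$. By (4.3) and Lemma 4.1,
$$|Q(x_0)|\le C\int e^{-\max\{\omega_1,\,b|\xi|\}^2/32}\,d\xi<1$$
when $\omega_1$ is large. This contradicts (4.1) if $x_0\in T$. ∎

### 4.2 Proof of Lemma 4.1: Certificates Are Small off the Droplet

We use Hörmander's estimate [13] in the following form. Let $\varphi$ be subharmonic on $\mathbb C$, and let $g\in C_c^\infty(\mathbb C)$ be supported in an open set where $\nabla^2\varphi\ge1$. Then $\bar\partial v=g$ has a smooth solution with
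$$\int|v|^2e^{-\varphi}\,dA\le4\int|g|^2e^{-\varphi}\,dA .$$
The case of nonsmooth $\varphi$ follows from the smooth case by the usual decreasing regularization.

Let $d=\operatorname{dist}(z,\Omega_1)$. Since $|GQ|\le\sqrt{2\pi}\,\|Q\|_\infty$ everywhere, we may assume $d\ge4$. Write $r=|w-z|$ and $e(w)=e^{-(\operatorname{Im}w)^2/2}$.

*A reproducing identity.* Every entire $H$ with $He\in L^2(\mathbb C)$ satisfies
$$2\pi H(s)=\int H(w)\,\overline{e^{-(w-s)^2/4}}\;e(w)^2\,dA(w),\qquad s\in\mathbb R .$$
This is the Fock-space reproducing formula, for the weight $e^{-|w|^2/2}$, applied to $H(w)e^{w^2/4}$. If $Q=\sum_sq_sK(\cdot-s)$, then (3.3) gives $GQ(w)=\sqrt\pi\,e(w)\sum_sq_se^{-(w-s)^2/4}$. Define
$$E(w)=e(z)\,e^{-(w-\bar z)^2/4},\qquad\text{so that}\qquad|E(w)|\,e(w)=e^{-r^2/4}.$$
Whenever $H=E$ on $S$, we obtain
$$\int He\,\overline{GQ}\,dA=2\pi^{3/2}\sum_sq_sE(s)=2\pi\,\overline{GQ(z)} .$$
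Hence $|GQ(z)|\le\|Q\|_\infty\|He\|_{L^1}$. It suffices to find such an $H$ with $\|He\|_{L^1}\le Ce^{-d^2/32}$.

*Construction of $H$.* Let $\Phi=r^2/4$ for $r\le d$, and $\Phi=d^2/4+(d^2/2)\log(r/d)$ for $r>d$. Then $\nabla^2\Phi=1_{D(z,d)}$. Set
$$\varphi(w)=(\operatorname{Im}w)^2-2U_1(w)-\Phi(w).$$
Because $D(z,d)$ is disjoint from $\Omega_1$,
$$\nabla^2\varphi=2\cdot1_{\Omega_1^c}+4\pi\sum_{s\in S}\delta_s-1_{D(z,d)}\ \ge\ 1_{D(z,d)} .$$
Take a smooth $\chi:\mathbb C\to[0,1]$, compactly supported in $D(z,d)$, with $\chi=1$ on $D(z,d/2)$ and $|\nabla\chi|\le C/d$. Solve $\bar\partial v=E\,\bar\partial\chi$ by Hörmander's estimate. Since $U_1=0$ on $D(z,d)$,
$$\int|v|^2e^{-\varphi}\,dA\le\frac C{d^2}\int_{d/2\le r\le d}e^{-r^2/2+r^2/4}\,dA\le Ce^{-d^2/16}. \tag{4.5}$$
Near $s\in S$, the weight $e^{-\varphi}$ is comparable to $|w-s|^{-2}$, which is not integrable. So $v(s)=0$. It follows that $H=(1-\chi)E+v$ is entire and equals $E$ on $S$.

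We have $e^{-\varphi}\ge e(w)^2e^{\Phi}$ and $\Phi\ge0$, so $He\in L^2$. Moreover $\int e^{-\Phi}dA\le C$ for $d\ge4$. By the Cauchy–Schwarz inequality and (4.5),
$$\|He\|_{L^1}\le\int_{r\ge d/2}e^{-r^2/4}\,dA+Ce^{-d^2/32}\le Ce^{-d^2/32}. \qquad ∎$$

## 5 Proof of the Sample-Proximity Law (Corollary 2.6)

Among all placements of $m$ samples within distance $\gamma$ of a point, the cut-off there is bounded below by that of two equal clusters at the endpoints.

**Lemma 5.1 (Proof in Appendix B).** *If $[t-\gamma,t+\gamma]$ contains $m$ samples and $\theta m>\gamma^2>0$, then*
$$h_\theta(t)\ge\sqrt{2(\theta m-\gamma^2)}.$$

To approach this extreme case with distinct samples we use a second comparison.

**Lemma 5.2 (Proof in Appendix C).** *Let $\lambda'$ be obtained from $\lambda$ by removing a mass $\pi r^2$ at $s$ and adding a mass $\pi(r+|s-s'|)^2$ at $s'\in\mathbb R$. Then $\Omega^\lambda\subset\Omega^{\lambda'}$.*

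*Proof of Corollary 2.6, Part 1.* Fix $\theta$ with $1/(1+\epsilon)<\theta<1$. By Lemma 5.1, every spike satisfies
$$h_\theta(t_j)^2\ge2(\theta m-\gamma^2)\ge2\Big(\theta-\frac1{1+\epsilon}\Big)m+\frac{\Lambda^2}{\Delta^2}.$$
So (2.1) holds when $m$ is large, and Theorem 2.4 applies.

*Part 2.* Let $\theta=(1-\epsilon)^{-1/4}$, so that $\theta^4m\le N(\gamma,\Delta)$. Choose $\delta\in(0,\frac12)$ with $(\sqrt{2\theta}+2\delta)^2<2\theta^2$. Place $\lceil m/2\rceil$ distinct samples in each of the intervals $\pm[\gamma-2\delta,\gamma-\delta]$. Every sample is within $\gamma$ of every point of $[-\delta,\delta]$.

Move the samples to $\pm\gamma$ one at a time, using Lemma 5.2. For large $m$, this shows that $\Omega_\theta$ is contained in the droplet of two masses $\pi r^2$ at $\pm\gamma$, with $r^2=\theta^2m$. There are two cases.

If $\gamma^2\ge\theta^3m$, then (P3) shows that $h_\theta(x)=0$ for $|x|\le(\theta^{3/2}-\theta)\sqrt m$. By Theorem 2.5(2), for large $m$ a single spike at the origin is not a solution.

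If $\gamma^2<\theta^3m$, set $\omega=\Lambda/\Delta$. Then
$$\omega^2\ge2(\theta^4m-\gamma^2)\ge\max\{\,2(r^2-\gamma^2),\ 2(\theta^4-\theta^3)m\,\}.$$
By (P3), $\omega\ge h_\theta(0)$. For large $m$ we also have $\omega\ge\omega_1$ and $T:=T_0/\omega\subset[-\delta,\delta]$. The pair $(S,T)$ has type $(m,\gamma,\Delta)$, and Theorem 2.5(1) applies. ∎

## 6 Conclusions and Directions for Future Research

For total-variation minimization, a finite set of Gaussian samples behaves like an ideal low-pass filter whose cut-off is the height of a Hele-Shaw droplet. This determines the field of view and the resolution of every sampling pattern, to leading order at high resolution. Several questions remain.

- **Noise.** Our results assume exact samples. The kernel attenuates frequency $\omega$ by $e^{-\omega^2/2}$, so the full cut-off should only be usable at very low noise. It would be useful to have a droplet that depends on the noise level.
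- **Small droplets.** Explicit values of $\omega_0$ and $\omega_1$ would connect the present results to the two-sample regime of [2].
- **The Ricker wavelet.** Its certificates have two vanishing moments. We do not know whether this changes the constant $\Lambda$.
- **Several dimensions.** The time-frequency space is then $\mathbb C^d$, where our planar potential theory does not apply.

# Appendix

## A Proof of Lemma 3.4: Growth of the Droplet

We first show that
$$D(a,r)\subset\Omega_\theta\quad\Longrightarrow\quad D(a,\beta r)\subset\Omega_{\theta'}. \tag{A.1}$$
The function $\beta^{-2}U_{\theta'}$ is a competitor in the definition of $U_\theta$. So $V=U_{\theta'}-\beta^2U_\theta$ is nonnegative. The point masses cancel in its Laplacian, and
$$\nabla^2V=1_{\Omega_{\theta'}}-\beta^21_{\Omega_\theta}\le1-\beta^21_{D(a,r)} .$$
Let $V_0$ be the radial function that vanishes outside $D(a,\beta r)$ and satisfies $\nabla^2V_0=1_{D(a,\beta r)}-\beta^21_{D(a,r)}$. Its radial derivative is negative at radii between $0$ and $\beta r$, so $V_0>0$ in $D(a,\beta r)$. The difference $V-V_0$ is superharmonic in this disc and nonnegative on its boundary. Hence $U_{\theta'}\ge V\ge V_0>0$ there, which proves (A.1).

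Now let $w=x+i\xi\in\Omega_\theta$. By (P2), $w$ lies in a disc $D(a,r)\subset\Omega_\theta$ with $a$ real. Then $r>|\xi|$, and the disc contains the segment $x+i[-|\xi|,|\xi|]$. By (A.1), $\Omega_{\theta'}$ contains the $(\beta-1)|\xi|$-neighborhood of this segment. Letting $|\xi|\uparrow h_\theta(x)$ proves Part 1.

If $z\notin\Omega_{\theta'}$, the same fact shows that every $w\in\Omega_\theta$ satisfies
$$|z-w|\ge(\beta-1)|\operatorname{Im}w|\ge(\beta-1)\big(|\operatorname{Im}z|-|z-w|\big).$$
Rearranging gives Part 2. ∎

## B Proof of Lemma 5.1: The Extremal Sampling Pattern

Assume $t=0$. By monotonicity we may assume that $S$ consists of exactly $m$ points of $[-\gamma,\gamma]$. Let $U^*$ and $\Omega^*$ correspond to two masses $\pi\theta m$ at $\pm\gamma$. By (P3), $\Omega^*$ is a Jordan domain that contains $[-\gamma,\gamma]$ and is symmetric in both axes. It meets the imaginary axis in the segment $|\xi|<\sqrt{2(\theta m-\gamma^2)}$.

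Let $g$ be the Green function of $\Omega^*$, normalized by $-\nabla^2g(\cdot,s)=\delta_s$. The function
$$U_\theta-U^*-2\pi\theta\sum_{s\in S}\Big(g(\cdot,s)-\tfrac12g(\cdot,\gamma)-\tfrac12g(\cdot,-\gamma)\Big) \tag{B.1}$$
has Laplacian $1_{\Omega_\theta}-1\le0$ in $\Omega^*$ and nonnegative boundary values. It is therefore nonnegative.

Let $\phi$ map $\Omega^*$ conformally onto the unit disc with $\phi(0)=0$ and $\phi'(0)>0$. By symmetry, $\phi$ is odd, preserves both axes, and is increasing on the real axis. Writing $\phi(i\xi)=ia$ and $\phi(s)=b$, we have
$$g(i\xi,s)=-\frac1{4\pi}\log\frac{a^2+b^2}{1+a^2b^2}.$$
This is even in $s$ and decreasing in $|s|$. So every summand in (B.1) is nonnegative on the imaginary axis. It follows that $U_\theta\ge U^*>0$ on $\Omega^*\cap i\mathbb R$, which is the claim. ∎

## C Proof of Lemma 5.2: Moving a Sample

Let $r'=r+|s-s'|$, so that $D(s,r)\subset D(s',r')$. Let $u$ and $u'$ be the functions $U$ associated with the single masses $\pi r^2\delta_s$ and $\pi r'^2\delta_{s'}$. By monotonicity, $U^{\lambda'}\ge u'$ and $D(s',r')\subset\Omega^{\lambda'}$. The function $V=U^{\lambda'}-u'+u$ is nonnegative, and
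$$\nabla^2V\le1-\lambda+1_{D(s,r)}-1_{D(s',r')}\le1-\lambda .$$
By minimality, $U^\lambda\le V$. Outside $\Omega^{\lambda'}$ all three terms of $V$ vanish, so $U^\lambda=0$ there. ∎
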